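# The exact revenue threshold for capacitated assortment optimization under random utility models with arbitrary revenue parameters

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation threshold, Assortment optimization, Incomplete information, Random utility model, Regret bounds

## Abstract

We study dynamic assortment optimization with $N$ products, capacity $K$ and horizon $T$, when customers have unknown and arbitrary preference rankings. To every compact set $W\subset(0,1]$ of possible product revenues we assign a constant $\alpha(W)$, given by a min–max formula, and show that it is a sharp threshold. For each $\beta<\alpha(W)$ and all sufficiently large $K$, a polynomial-time policy earns a fraction $\beta$ of the revenue of the best fixed assortment, up to a loss of $O(\sqrt{KNT\log N})$. It only needs to observe whether a sale took place. For each $\beta>\alpha(W)$ and each sufficiently large fixed $K$, every policy needs order $N^2$ customers to reach the fraction $\beta$ in the worst case. When $K$ is part of the input, reaching it is NP-hard even if the choice model is known. Both lower bounds hold for mixtures of multinomial logit models. The threshold equals $1-1/e$ for constant revenues and is strictly smaller otherwise. For $W=[1/\rho,1]$, its reciprocal lies between $\log\rho+1.12$ and $\log\rho+1.59$.

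## 1. Introduction

This paper asks how the revenue parameters affect the difficulty of learning a good assortment of at most $K$ out of $N$ products from $T$ customers.

The question is well understood when all customers follow one multinomial logit (MNL) model. Agrawal *et al.* [1] obtain regret of order $\sqrt{NT}$, up to logarithmic terms, for bounded preference parameters. Chen and Wang [7] give a matching lower bound for constant revenues and $K\le N/4$. Peeters and den Boer [16] extend it to every revenue vector and $K<N/2$, with a constant that depends on the revenues and on $K/N$.

When customers differ from each other, this rate is lost. Han *et al.* [10] show that, for fixed $K$, the regret is of order $\sqrt{N^KT}$ if every customer has their own MNL parameters. One may then ask which *fraction* of the optimal revenue can still be earned at the rate $\sqrt{NT}$, or in polynomial time.

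For constant revenues, the static problem is maximum coverage, whose approximation threshold is $1-1/e$ [8,14]. Pasteris *et al.* [15] attain this fraction online, with a loss of order $\sqrt{KNT}$ up to logarithmic terms. For revenues in $[1/\rho,1]$ and no capacity constraint, Berbeglia and Joret [6] show that revenue-ordered assortments earn the fraction $1/(1+\log\rho)$. Aouad *et al.* [2] prove that this logarithmic dependence is essentially unavoidable as $\rho$ grows. With a capacity constraint, running the greedy algorithm above each revenue threshold gives the product $(1-1/e)/(1+\log\rho)$ of the two guarantees. We know of no result that identifies the optimal fraction in the capacitated problem for any nonconstant set of revenues.

We determine this fraction for every compact set $W\subset(0,1]$ of revenues. One constant $\alpha(W)$ answers three questions: what can be computed in polynomial time when the model is known, what can be learned in polynomial time when it is not, and, for large fixed $K$, what can be learned from a nearly linear number of customers with unlimited computation. The first two answers assume $\mathrm{NP}\neq\mathrm{RP}$, and the third is unconditional.

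The constant is the value of a min–max problem that does not involve $N$, $K$ or $T$. We have a closed form only in special cases, but we give explicit bounds in general. They show that the capacity constraint adds at most $1/(e-1)$ to the factor $1+\log\rho$, instead of multiplying it by $e/(e-1)$. For $\rho=10$, the product guarantee is about $0.19$, whereas $\alpha(W)$ lies between $0.25$ and $0.30$.

## 2. Model and main results

Fix a nonempty compact set $W\subset(0,1]$. Product $i\in[N]:=\{1,\dots,N\}$ has a known revenue $w_i\in W$. The no-purchase option is denoted by $0$, and $w_0:=0$. The feasible assortments are
$$\mathcal A_K:=\{S\subseteq[N]:|S|\le K\},$$
where $K\le N$. A customer is a ranking $\sigma$ of $[N]\cup\{0\}$. When offered $S$, the customer selects the highest-ranked element of $S\cup\{0\}$, whose revenue we denote by $r(S,\sigma)$.

At each time $t\in[T]$, a policy $\pi$ selects $S_t\in\mathcal A_K$, possibly at random, from the earlier observations. It then observes the choice $Y_t$ of customer $\sigma_t$. For $\beta\in(0,1]$, the worst-case $\beta$-regret is
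$$\Delta^\beta_\pi(T):=\sup_{\sigma_1,\dots,\sigma_T}\Big\{\beta\max_{S\in\mathcal A_K}\sum_{t=1}^T r(S,\sigma_t)-\sum_{t=1}^T\mathbb E[r(S_t,\sigma_t)]\Big\}.$$

A random utility model is a distribution $\lambda$ on rankings, and $r(S,\lambda)$ is the corresponding expected revenue. If customers are drawn independently from $\lambda$, we write
$$\Delta^\beta_\pi(T,\lambda):=\beta\,T\max_{S\in\mathcal A_K}r(S,\lambda)-\sum_{t=1}^T\mathbb E[r(S_t,\lambda)].$$
Conditioning on the rankings gives $\Delta^\beta_\pi(T,\lambda)\le\Delta^\beta_\pi(T)$. The MNL model with preference vector $v\in[0,\infty)^N$, in which $i\in S$ is bought with probability $v_i/(1+\sum_{j\in S}v_j)$, is a random utility model. So is every mixture of MNL models.

We now define the threshold. A *menu* is a finite sequence $\omega_1<\dots<\omega_m$ in $W$. We put $\omega_0:=0$ and $\delta_l:=\omega_l-\omega_{l-1}$. For $y\in[0,\infty)^m$, let
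$$F(y):=\sum_{l=1}^m\omega_l(1-e^{-y_l})\,e^{-(y_1+\dots+y_{l-1})},\qquad G(y):=\sum_{l=1}^m\delta_l\min\{1,\,y_l+\dots+y_m\}.$$
Think of $y_l$ as the expected number of offered products of revenue $\omega_l$ that a customer finds acceptable. Then $G(y)$ bounds the expected revenue from above. The value $F(y)$ is the expected revenue if these numbers are independent Poisson variables and the customer buys the cheapest acceptable product.

For a probability vector $\kappa\in(0,1]^m$, let $A(\kappa):=\{a\in[0,\infty)^m:\sum_l\kappa_la_l\le1\}$. Write $a\circ y$ for the coordinatewise product. We define
$$\alpha(W):=\inf_{\omega,\kappa,\mu}\ \frac{\max_{a\in A(\kappa)}\int F(a\circ y)\,\mu(dy)}{\int G(y)\,\mu(dy)},\tag{2.1}$$
where $\omega$ ranges over the menus and $\mu$ over the finitely supported probability measures on $[0,\infty)^m\setminus\{0\}$.

Our first result states that every smaller fraction can be learned quickly. When describing algorithms, we leave aside the routine matter of finite precision.

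**Theorem 1.** *Let $\beta<\alpha(W)$. There are constants $K_1$ and $c_1$, depending only on $W$ and $\beta$, such that for all $N\ge K\ge K_1$, all $w\in W^N$ and all $T$, some policy $\pi$ satisfies*
$$\Delta^\beta_\pi(T)\le c_1\sqrt{KNT\log N}.$$
*The policy runs in polynomial time and only uses the observations $\mathbf 1\{Y_t=0\}$.*

For $K<K_1$, there are polynomially many assortments. Treating each as an arm of an adversarial bandit [4] gives regret $\mathrm{poly}(N)\sqrt T$ in polynomial time, even for $\beta=1$.

The next two results show that no larger fraction is possible.

**Theorem 2.** *Let $\beta>\alpha(W)$. There are constants $K_2$ and $c_2>0$, depending only on $W$ and $\beta$, with the following property. Suppose that $K\ge K_2$, that every point of $W$ lies within distance $c_2$ of the revenues of at least $n$ products, and that $T\le c_2n^2/K^4$. Then for every policy $\pi$ there is a finite mixture $\lambda$ of MNL models with*
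$$\Delta^\beta_\pi(T,\lambda)\ge c_2T.$$

If the revenues are spread over $W$, then $n$ is proportional to $N$. For fixed $K\ge K_2$, the $\beta$-regret then remains linear until $T$ is of order $N^2$. The bound of Theorem 1 therefore fails for $\beta>\alpha(W)$, even if $c_1$ may depend on $K$.

In the *static problem*, we are given $w\in W^N$, $K$, and a model $\lambda$ as a list of rankings with rational probabilities. We seek to maximize $r(S,\lambda)$ over $\mathcal A_K$.

**Theorem 3.**

*(i) If $\beta<\alpha(W)$, a randomized polynomial-time algorithm for the static problem earns at least $\beta$ times the optimum in expectation.*

*(ii) If $\beta>\alpha(W)$, it is NP-hard to find an assortment that earns $\beta$ times the optimum. The same holds if $\lambda$ is given as a finite mixture of MNL models.*

*(iii) If $\beta>\alpha(W)$ and $\mathrm{NP}\ne\mathrm{RP}$, no policy with running time polynomial in $N$ and $T$ satisfies $\Delta^\beta_\pi(T,\lambda)\le cN^cT^{1-1/c}$ on all instances, for any constant $c\geq 1$.*

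To describe the size of the threshold, let
$$H(W):=\int_0^{\max W}\frac{dx}{\min\{w\in W:w\ge x\}}.$$
This quantity increases with $W$. It equals $1+\log\rho$ for $W=[1/\rho,1]$. For a menu it equals $\sum_l\delta_l/\omega_l$, the factor obtained in [6] without a capacity constraint.

**Proposition 1.**

*(i) For every menu $\omega$ in $W$, with $\omega_1/\omega_2:=0$ if $m=1$,*
$$H(\omega)+\frac{1-\omega_1/\omega_2}{e-1}\ \le\ \frac1{\alpha(W)}\ \le\ H(W)+\frac1{e-1}.$$

*(ii) If $W$ is a single point, then $\alpha(W)=1-1/e$. Otherwise, $\alpha(W)<1-1/e$.*

*(iii) If $W=[1/\rho,1]$, then $\log\rho+1.12\le1/\alpha(W)\le\log\rho+1.59$.*

*(iv) If $W=\{\xi,1\}$ with $\xi\le1/6$, then $\alpha(W)=(e-1)/(2e-1-e\xi)$.*

From now on we write $\alpha:=\alpha(W)$.

## 3. Proof of Theorem 1

### 3.1. Proof outline

The proof has four steps. First, we relax assortments to probability vectors on the products, and show that any such vector can be rounded so that every customer yields nearly a fraction $\alpha$ of the relaxed value. Second, we approximate the derivative of the relaxation by a signed combination of no-purchase probabilities. Third, we use this combination to define the policy. Fourth, we bound its regret.

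Independent rounding of linear programs has been used for short preference lists [9,11]. The estimator in Step 3 builds on that of Pasteris *et al.* [15], and the use of signed combinations in Step 2 is related to population recovery [12]. What is new here is the random rescaling of the revenue levels in Step 1, and the fact that the relaxation can be optimized from purchase indicators of feasible assortments.

### 3.2. Step 1: Relaxation and rounding

We start with two facts that hold for every menu.

**Lemma 1.**

*(a) If $\gamma\in(0,1]$ and $\gamma y\le y'\le y$ coordinatewise, then $F(y')\ge\gamma F(y)$.*

*(b) For every $\kappa$ there is a probability measure $\nu$ on $A(\kappa)$ such that $\int F(a\circ y)\,\nu(da)\ge\alpha G(y)$ for all $y$.*

*Proof.* Part (a) holds term by term, because $1-e^{-\gamma x}\ge\gamma(1-e^{-x})$.

For (b), consider a finite set of nonzero vectors $y$. By (2.1), for every $\mu$ on this set some $a\in A(\kappa)$ satisfies $\int(F(a\circ y)-\alpha G(y))\,\mu(dy)\ge0$. The minimax theorem gives a $\nu$ that works for all $y$ in the set. Each $y$ imposes a weakly closed condition on $\nu$, and the probability measures on the compact set $A(\kappa)$ are weakly compact. Hence one $\nu$ works for all $y$. $\square$

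Fix $0<\epsilon<\min\{\alpha,1/2\}$ so small that
$$\frac{(1-\epsilon)(\alpha-\epsilon)}{(1+\epsilon)(1+6\epsilon)}\ge\beta.\tag{3.1}$$
Define a menu by $\omega_1:=\min W$ and $\omega_{l+1}:=\min\{w\in W:w\ge(1+\epsilon)\omega_l\}$, for as long as this set is nonempty. The *level* $\ell(i)$ of product $i$ is the largest $l$ with $\omega_l\le w_i$. Thus $w_i\le(1+\epsilon)\omega_{\ell(i)}$.

Let $C_l(\sigma)$ be the set of products of level at least $l$ that $\sigma$ ranks above $0$. A customer can only buy from $S\cap C_1(\sigma)$, so
$$r(S,\sigma)\le(1+\epsilon)\sum_l\delta_l\min\{1,|S\cap C_l(\sigma)|\}.\tag{3.2}$$
For a probability vector $p$ on $[N]$, define
$$z_l(p,\sigma):=K\sum_{i\in C_l(\sigma)}p_i,\qquad\Phi(p,\sigma):=\sum_l\delta_l\min\{1,z_l(p,\sigma)\}.$$

**Lemma 2.** *For all sufficiently large $K$, a randomized polynomial-time procedure turns any $p$ into an assortment $S\in\mathcal A_K$ such that*
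$$\mathbb E[r(S,\sigma)]\ge(\alpha-\epsilon)\,\Phi(p,\sigma)\quad\text{for every }\sigma.$$

*Proof.* Let $\eta:=\epsilon/5$. We first make the measure $\nu$ of Lemma 1(b) finitely supported. Replace each positive coordinate $a_l$ by the largest integer power of $1-\eta$ that does not exceed $(1-\eta)^2a_l$. By Lemma 1(a), this costs at most a factor $(1-\eta)^3$, and the new measure has countably many atoms. On $A(\kappa)$ we have
$$F(a\circ y)\le\min\Big\{1,\sum_la_ly_l\Big\}\le\frac{G(y)}{\omega_1\min_l\kappa_l}.$$
We can therefore move all but finitely many atoms to $0$ at a cost of at most $\eta G(y)$. The resulting measure $\nu_\kappa$ satisfies
$$\sum_l\kappa_la_l\le(1-\eta)^2\ \text{ on its support},\qquad\int F(a\circ y)\,\nu_\kappa(da)\ge(\alpha-4\eta)G(y).$$

By compactness, there is a finite list of positive probability vectors $\kappa$ such that every probability vector $\kappa'$ on $[m]$ satisfies $(1-\eta)\kappa'\le\kappa$ for one of them. This list and its measures $\nu_\kappa$ depend only on $W$ and $\epsilon$.

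Given $p$, let $\kappa'_l$ be the mass of $p$ on level $l$. Select a corresponding $\kappa$ from the list and draw $a\sim\nu_\kappa$. Include each product $i$ in a set $S'$ independently, with probability $1-\exp(-Kp_ia_{\ell(i)})$. These probabilities sum to at most $(1-\eta)K$. Output $S:=S'$ if $|S'|\le K$, and $S:=\emptyset$ otherwise.

Fix $\sigma$, and put $y_l:=z_l(p,\sigma)-z_{l+1}(p,\sigma)$ with $z_{m+1}:=0$. Then $\Phi(p,\sigma)=G(y)$. Order $C_1(\sigma)$ by increasing level, and let $E_i$ be the event that $i$ is its first element in $S'$. We have
$$\sum_i\omega_{\ell(i)}\,\mathbb P(E_i\mid a)=F(a\circ y).$$
On $E_i\cap\{|S'|\le K\}$, the revenue is at least $\omega_{\ell(i)}$. Given $a$ and $E_i$, the number $|S'\setminus\{i\}|$ is a sum of independent indicators with mean at most $(1-\eta)K$. By Chebyshev's inequality, it reaches $K$ with probability at most $1/(\eta^2K)$. For $K\ge\eta^{-3}$, the expected revenue is thus at least $(1-\eta)(\alpha-4\eta)G(y)\ge(\alpha-\epsilon)G(y)$. $\square$

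### 3.3. Step 2: An observable substitute for the derivative

The derivative of $\min\{1,z\}$ is a step function. What the seller can observe is that $n\le K$ independent draws from $p$ all miss $C_l(\sigma)$, which has probability $(1-z_l/K)^n$. The next lemma connects the two.

**Lemma 3.** *There is a constant $\Lambda$, depending only on $\epsilon$, such that for all sufficiently large $K$ there are reals $b_1,\dots,b_K$ with $\|b\|_1\le\Lambda$ for which*
$$\varphi(z):=\sum_{n=1}^Kb_n\frac nK\Big(1-\frac zK\Big)^{n-1}$$
*is nonnegative on $[0,K]$ and satisfies*
$$\min\{1,j\}\le(1+2\epsilon)\min\{1,z\}+(j-z)\varphi(z)\tag{3.3}$$
*for all $z\in[0,K]$ and all integers $j\ge0$.*

*Proof.* It suffices to arrange that
$$0\le\varphi\le1+\epsilon\ \text{ and }\ (z-1)\varphi(z)\le\epsilon\ \text{ on }[0,K],\qquad\varphi\ge1\ \text{ on }[0,1].\tag{3.4}$$
Indeed, if $z\le1$, then $j\varphi(z)\ge\min\{1,j\}$ and $z\varphi(z)\le(1+\epsilon)z$. If $z>1$ and $j\ge1$, then $(j-z)\varphi(z)\ge-\epsilon$. If $z>1$ and $j=0$, then $z\varphi(z)\le1+2\epsilon$.

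The functions $e^{-sz}$ with $s\in(0,1/4]$ span a dense subspace of $C_0[0,\infty)$. To see this, note that a finite signed measure that annihilates them has a Laplace transform that vanishes on an interval. The transform then vanishes identically by analyticity, so the measure is zero, and the Hahn–Banach theorem applies.

Let $h$ equal $1+\epsilon/2$ on $[0,1]$, vanish on $[1+\epsilon/4,\infty)$, and be linear in between. Then $(z-1)h(z)\le\epsilon/2$. Put $\eta:=\epsilon/20$. Choose a finite sum $\sum_kd_ke^{-s_kz}$, with $s_k\in(0,1/4]$, that is uniformly within $\eta/2$ of $e^{z/4}h(z)$.

Write $u:=1-z/K$. For $s>0$, the function $u^{\lceil sK\rceil}$ is at most $e^{-sz}$ and converges to it locally uniformly, hence uniformly on $[0,K]$. For large $K$, the function $\psi:=\sum_kd_ku^{\lceil s_kK\rceil}$ is therefore within $\eta$ of $e^{z/4}h(z)$ on $[0,K]$. Set
$$\varphi:=u^{\lceil K/4\rceil}(\psi+\eta).$$
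Then
$$u^{\lceil K/4\rceil}e^{z/4}h(z)\le\varphi(z)\le h(z)+2\eta e^{-z/4}.$$
Since $ze^{-z/4}\le2$, this gives (3.4) for large $K$. Finally, for large $K$, only powers $u^{n-1}$ with $K/4\le n\le K$ occur in $\varphi$. We may thus take $\Lambda:=4(\eta+\sum_k|d_k|)$. $\square$

### 3.4. Step 3: The policy

Let $K_1\ge2$ be large enough for Lemmas 2 and 3. If $T<KN\log N$, every policy has regret at most $T\le\sqrt{KNT\log N}$. We therefore assume that $T\ge KN\log N$. Put
$$\Gamma:=\frac{m\Lambda}\epsilon,\qquad\eta:=\frac\epsilon\Gamma\sqrt{\frac{\log N}{KNT}}.$$
The policy maintains a probability vector $q_t$ on $[N]$, with $q_1$ uniform. At time $t$, it sets $p_{t,i}:=(1-\epsilon)q_{t,i}+\epsilon/N$ and proceeds as follows.

1. With probability $1-\epsilon$, it offers the rounding of $p_t$ from Lemma 2 and sets $X_t:=0\in\mathbb R^N$.
2. Otherwise, it draws $l$ uniformly from $[m]$, and $n$ with probability $|b_n|/\|b\|_1$. It then draws $n$ products independently from $p_t$ and offers those of level at least $l$. With $Z_i$ the number of times that $i$ was drawn, it sets
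$$X_{t,i}:=\frac{m\delta_l\|b\|_1\operatorname{sign}(b_n)}{\epsilon}\cdot\frac{Z_i}{p_{t,i}}\,\mathbf 1\{Y_t=0\},\qquad i\in[N].$$
3. In both cases, it lets $q_{t+1,i}$ be proportional to $q_{t,i}\exp(-\eta X_{t,i})$.

Fix $\sigma_1,\dots,\sigma_T$. Write $z_{t,l}:=z_l(p_t,\sigma_t)$ and $\Phi_t:=\Phi(p_t,\sigma_t)$, and define
$$g_{t,i}:=K\sum_l\delta_l\,\varphi(z_{t,l})\,\mathbf 1\{i\in C_l(\sigma_t)\}\ \ge0.$$

**Lemma 4.** *For every $i\in[N]$,*
$$\mathbb E\sum_tg_{t,i}\le\mathbb E\sum_t\langle q_t,g_t\rangle+R,\qquad\text{where }R:=\frac{4\Gamma}\epsilon\sqrt{KNT\log N}.$$

*Proof.* Let $\mathbb E_t$ denote expectation given the past. In case 2, there is no purchase exactly when all $n$ draws miss $C_l(\sigma_t)$. Given $l$ and $n$, the mean of $Z_i\mathbf 1\{Y_t=0\}$ is therefore
$$np_{t,i}\,\mathbf 1\{i\notin C_l(\sigma_t)\}\,(1-z_{t,l}/K)^{n-1}.$$
It follows that
$$\mathbb E_t[X_{t,i}]=K\sum_l\delta_l\varphi(z_{t,l})-g_{t,i},\tag{3.5}$$
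where the first term does not depend on $i$.

Next, $\eta|X_{t,i}|\le\eta\Gamma KN/\epsilon\le1$. Since $q_{t,i}\le2p_{t,i}$, we also have
$$\sum_iq_{t,i}\,\mathbb E_t[X_{t,i}^2]\le\Gamma^2\sum_iq_{t,i}\frac{Kp_{t,i}+K^2p_{t,i}^2}{p_{t,i}^2}\le3\Gamma^2KN.$$
The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives the usual exponential weights bound [4]:
$$\sum_t\big(\langle q_t,X_t\rangle-X_{t,i}\big)\le\frac{\log N}\eta+\eta\sum_t\sum_jq_{t,j}X_{t,j}^2.$$
Taking expectations and using (3.5) proves the lemma. $\square$

### 3.5. Step 4: Bounding the regret

*Proof of Theorem 1.* Let $S\in\mathcal A_K$. Apply (3.3) with $j=|S\cap C_l(\sigma_t)|$ and $z=z_{t,l}$, multiply by $\delta_l$, and sum over $l$. Together with (3.2), this yields
$$\frac{r(S,\sigma_t)}{1+\epsilon}\le(1+2\epsilon)\Phi_t+\frac1K\sum_{i\in S}g_{t,i}-\langle p_t,g_t\rangle.\tag{3.6}$$
The case $j=0$ of (3.3) gives $\langle p_t,g_t\rangle\le2\Phi_t$. Since $g_t\ge0$ and $q_t\le(1+2\epsilon)p_t$, we obtain
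$$\langle q_t,g_t\rangle\le\langle p_t,g_t\rangle+4\epsilon\Phi_t.$$
Now sum (3.6) over $t$ and apply Lemma 4 to each of the at most $K$ products in $S$. The right-hand side in that lemma is nonnegative, so
$$\frac1{1+\epsilon}\sum_tr(S,\sigma_t)\le(1+6\epsilon)\,\mathbb E\sum_t\Phi_t+R.$$
By Lemma 2, the policy earns at least $(1-\epsilon)(\alpha-\epsilon)\,\mathbb E\sum_t\Phi_t$. By (3.1), this is at least $\beta\sum_tr(S,\sigma_t)-R$. $\square$

*Proof of Theorem 3(i).* If $K<K_1$, enumerate $\mathcal A_K$. Otherwise, maximize $\int\Phi(p,\sigma)\,\lambda(d\sigma)$ over $p$, which is a linear program. Taking $p$ uniform on $K$ products that include an optimal assortment shows, by (3.2), that its value is at least the optimum divided by $1+\epsilon$. Rounding the maximizer by Lemma 2 gives the result. $\square$

## 4. Proofs of the lower bounds

### 4.1. Proof outline

There are again four steps. First, we turn a nearly optimal point of (2.1) into two random sets of acceptable products with the same marginals. One has independent coordinates and yields the numerator of (2.1). The other is correlated and yields the denominator. Second, we hide the correlated coordinates among independent ones, which proves Theorem 2. As in [7,16], this compares a baseline with a perturbation on an unknown assortment. Third, we embed the construction in a label cover instance. Fourth, we show that no assortment does well if that instance is far from satisfiable.

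The reduction follows the scheme of Feige [8]. Barman *et al.* [5] use this scheme to obtain thresholds defined by Poisson variables for concave coverage problems. Our objective is not concave, so the seller could gain by spreading the capacity unevenly. We prevent this by padding vertices with random coordinates, in the spirit of fortification [13], and by mixing customers of very different scales.

### 4.2. Step 1: Two distributions with equal marginals

Let $\beta>\alpha$. Choose $\omega$, $\kappa$ and $\mu$ such that the numerator $\bar F$ and the denominator $\bar G$ in (2.1) satisfy $\bar F<\beta\bar G$. If $\kappa'\ge\gamma\kappa$, then $\gamma A(\kappa')\subseteq A(\kappa)$. By Lemma 1(a), replacing $\kappa$ by $\kappa'$ then increases $\bar F$ by at most a factor $1/\gamma$. We may thus assume that $\kappa$ is rational. In this section,
$$\epsilon:=(\beta\bar G-\bar F)/12.$$

For a set $P$ of objects that have levels in $[m]$, let $\operatorname{low}(P):=\omega_l$, where $l$ is the lowest level in $P$. Put $\operatorname{low}(\emptyset):=0$. For an integer $k$, consider $\lfloor\kappa_lk\rfloor$ *slots* of each level $l$, and let
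$$\theta_l(y):=1-\exp\big(-y_l/(\kappa_lk)\big).$$

**Lemma 5.**

*(a) Take $n_l$ objects of each level $l$. Draw $y\sim\mu$, and then include each object of level $l$ in $P$ independently with probability $\theta_l(y)$. Then*
$$\mathbb E[\operatorname{low}(P)]\le\bar F\max\Big\{1,\frac1k\sum_ln_l\Big\}.$$

*(b) For all sufficiently large $k$ and all $y$ in the support of $\mu$, there is a distribution $\mathcal D_{k,y}$ on sets $P$ of slots under which each slot of level $l$ lies in $P$ with probability $\theta_l(y)$, and $\mathbb E[\operatorname{low}(P)]\ge G(y)-\epsilon$.*

*Proof.* In (a), the expectation given $y$ is $F(a\circ y)$ with $a_l:=n_l/(\kappa_lk)$. Dividing $a$ by the maximum in the statement gives a point of $A(\kappa)$, and Lemma 1(a) applies.

For (b), write $\vartheta_j$ for the probability required of slot $j$, and let $\vartheta:=\max_j\vartheta_j>0$. Go through the slots by decreasing level. Give each the largest mass $\vartheta_j'\le\vartheta_j$ that keeps the total at most $1-\vartheta$. Define $P$ as follows:

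- With probability $\vartheta'_j$, let $P=\{j\}$.
- With probability $\vartheta$, include each slot $j$ independently with probability $(\vartheta_j-\vartheta_j')/\vartheta$.
- With the remaining probability, let $P=\emptyset$.

The marginals are as required. The singletons alone contribute
$$\sum_l\delta_l\min\Big\{1-\vartheta,\ \sum_{l'\ge l}\lfloor\kappa_{l'}k\rfloor\theta_{l'}(y)\Big\},$$
which tends to $G(y)$ as $k\to\infty$. $\square$

We associate two customers with a set $C$ of products, where a product of level $l$ has revenue $\omega_l$. The *frugal customer* ranks $C$ by increasing revenue, followed by $0$, and so yields $\operatorname{low}(S\cap C)$.

The *MNL customer* has $v_i=M^{m+1-l}$ for $i\in C$ of level $l$, and $v_i=0$ for $i\notin C$, where $M:=\lceil K/\epsilon\rceil$. If $S\in\mathcal A_K$ meets $C$, this customer buys at the lowest level in $S\cap C$ with probability at least $1-K/M$. The expected revenues from the two customers therefore differ by at most $\epsilon$.

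### 4.3. Step 2: Hiding an assortment

*Proof of Theorem 2.* Take $k=K$, and let $K_2$ be large enough for Lemma 5(b). Let $c_2:=\min\{\epsilon,\min_l\delta_l/3\}$. For each $l$, fix $n$ products with revenues within $c_2$ of $\omega_l$, and give them level $l$. These groups are disjoint, and no other product will ever be bought. Treating their revenues as equal to $\omega_l$ changes all expected revenues by at most $\epsilon$. Note that $T\ge1$ implies $n\ge K$.

In the baseline model $\lambda^0$, we draw $y\sim\mu$ and include each product of level $l$ in $C$ independently with probability $\theta_l(y)$. We then use the MNL customer of $C$. By Lemma 5(a),
$$r(S,\lambda^0)\le\bar F+2\epsilon\quad\text{for all }S\in\mathcal A_K.$$

Let $S^*$ consist of $\lfloor\kappa_lK\rfloor$ uniformly chosen products from each group. The model $\lambda^{S^*}$ is defined as $\lambda^0$, except that $C\cap S^*$ is drawn from $\mathcal D_{K,y}$. By Lemma 5(b),
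$$r(S^*,\lambda^{S^*})\ge\bar G-3\epsilon.$$

If $|S\cap S^*|\le1$, then $S\cap C$ has the same law in both models, and so does the customer's choice. We can thus couple the runs of a policy in the two models until it first offers two products of $S^*$ together. The run under $\lambda^0$ is independent of $S^*$, and two given products both lie in $S^*$ with probability at most $(K/n)^2$. The coupling therefore breaks with probability at most $TK^4/n^2\le\epsilon$.

Averaged over $S^*$, the policy earns at most $T(\bar F+3\epsilon)$. Hence, for some $S^*$,
$$\Delta^\beta_\pi(T,\lambda^{S^*})\ge T(\beta\bar G-\bar F-6\epsilon)\ge c_2T.\qquad\square$$

### 4.4. Step 3: The reduction

A *label cover instance* consists of a biregular bipartite graph with sides $U$ and $V$, a finite alphabet $\Sigma$, and a map $f_{ux}:\Sigma\to\Sigma$ for each edge $(u,x)\in U\times V$. A labeling of the vertices satisfies this edge if $f_{ux}$ maps the label of $x$ to the label of $u$. We use the following consequence of the PCP theorem [3] and the parallel repetition theorem [17]; see [8] for the regular form.

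> For every $\zeta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish *satisfiable* instances, in which some labeling satisfies all edges, from *$\zeta$-unsatisfiable* instances, in which every labeling satisfies at most a fraction $\zeta$ of the edges.

Let $Q$ be a common denominator of $\kappa_1,\dots,\kappa_m$. Assign levels to the elements of $[Q]$ so that $\kappa_lQ$ of them have level $l$. Choose $\lceil1/\epsilon\rceil$ multiples of $Q$, called *scales*, each large enough for Lemma 5(b) and at least $\epsilon^{-3}$ times the previous one. Let $D$ be the largest scale, and put $\zeta:=\epsilon^3/D^4$. All these numbers, and hence $|\Sigma|$, depend only on $W$ and $\beta$.

*Products.* A *block* is a pair $B=(c,\mathbf x)\in[Q]\times V^D$. It contains one product $(B,\mathbf s)$ for each $\mathbf s\in\Sigma^D$. These products have the level $l$ of $c$, and revenue $\omega_l$. The capacity $K$ is the number of blocks.

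*Customers.* We draw a set $C$ as follows, and use its frugal customer.

1. Draw a uniform scale $k$, a uniform vertex $u\in U$, and $y\sim\mu$, independently.
2. For each slot $j\in[k]$, let $c_j\in[Q]$ be congruent to $j$ modulo $Q$, and give the slot the level of $c_j$.
3. Independently for each $j$, draw a uniform neighbor $x_j$ of $u$ and a uniform position $d_j\in[D]$. Form $\mathbf x_j\in V^D$ by placing $x_j$ at position $d_j$ and independent uniform vertices elsewhere. Put $B_j:=(c_j,\mathbf x_j)$.
4. Independently for each label $s\in\Sigma$, draw $P_s\sim\mathcal D_{k,y}$.
5. With $f_j(\mathbf s):=f_{ux_j}(s_{d_j})$, let
$$C:=\bigcup_{j\in[k]}\big\{(B_j,\mathbf s):\mathbf s\in\Sigma^D,\ j\in P_{f_j(\mathbf s)}\big\}.$$

Call this model $\lambda$. It has polynomially many products and rankings.

Suppose that some labeling satisfies all edges. From each block $(c,\mathbf x)$, offer the product whose vector $\mathbf s$ lists the labels of $\mathbf x$. Every $f_j$ maps the offered vector of $B_j$ to the label $s$ of $u$. Hence $\operatorname{low}(S\cap C)=\operatorname{low}(P_s)$, and Lemma 5(b) gives
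$$\max_{S\in\mathcal A_K}r(S,\lambda)\ge\bar G-\epsilon.\tag{4.1}$$

### 4.5. Step 4: Unsatisfiable instances

**Lemma 6.** *If the instance is $\zeta$-unsatisfiable, then $r(S,\lambda)\le\bar F+5\epsilon$ for all $S\in\mathcal A_K$.*

*Proof.* Let $n(B)$ be the number of products of $S$ in block $B$. Its average over the blocks is at most $1$. By biregularity, given $k$ and for a uniform $j\in[k]$, the block $B_j$ is uniform. Define the lists
$$L_j:=\{f_j(\mathbf s):(B_j,\mathbf s)\in S\}.$$

We first show that the lists are usually disjoint. Fix $k$. By Markov's inequality and a union bound, some $j$ has $n(B_j)>k/\epsilon$ with probability at most $\epsilon$. For $j\ne j'$, let $p_{jj'}$ be the probability that $L_j\cap L_{j'}\neq\emptyset$ and that both $n(B_j)$ and $n(B_{j'})$ are at most $k/\epsilon$.

Consider the following random labeling. For $x\in V$, place $x$ at a uniform position $d$ of an otherwise uniform vector $\mathbf x$. Select a uniform product of $S$ in the block $(c_j,\mathbf x)$, and give $x$ the label $s_d$ of that product. If there is no such product, use an arbitrary label. For $u\in U$, draw a uniform neighbor $x'$, run this procedure afresh for $x'$ with $c_{j'}$ in place of $c_j$, and apply $f_{ux'}$ to the result.

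On a uniform edge $(u,x)$, the vertices, positions and blocks used have the same joint law as those of slots $j$ and $j'$. The edge is thus satisfied with probability at least $p_{jj'}(\epsilon/k)^2$. It follows that $p_{jj'}\le\zeta k^2/\epsilon^2\le\epsilon/k^2$. Altogether, the lists are pairwise disjoint with probability at least $1-2\epsilon$.

Condition on $k$, $u$ and the draws in item 3, and suppose that the lists are disjoint. A level occurs in $S\cap C$ exactly when $j\in P_s$ for some slot $j$ of that level and some $s\in L_j$. Given $y$, these events are independent, because they concern different sets $P_s$. We may therefore apply Lemma 5(a) to the pairs $(j,s)$ with $s\in L_j$. Since $|L_j|\le n(B_j)$, and including the exceptional events above, we get
$$r(S,\lambda)\le2\epsilon+\bar F\;\mathbb E[\max\{1,Z+Z'\}],\tag{4.2}$$
where
$$Z:=\frac1k\sum_jn(B_j)\mathbf 1\{n(B_j)\le\epsilon^2k\},\qquad Z':=\frac1k\sum_jn(B_j)\mathbf 1\{\epsilon^2k<n(B_j)\le k/\epsilon\}.$$

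The intervals $(\epsilon^2k,k/\epsilon]$ of different scales are disjoint, and there are at least $1/\epsilon$ scales. Hence $\mathbb E[Z']\le\epsilon$.

To control $Z$, fix $k$ and put $h(B):=n(B)\mathbf 1\{n(B)\le\epsilon^2k\}$. For a uniform block, $\mathbb E[h]\le1$ and $\mathbb E[h^2]\le\epsilon^2k$. The blocks $B_j$ are independent given $u$, so
$$\mathbb E[\operatorname{Var}(Z\mid u)]\le\mathbb E[h^2]/k\le\epsilon^2.$$
Let $h_d(x)$ be the average of $h$ over the blocks that have $x$ at position $d$. The coordinates of a uniform block are independent. The centered functions $h_d$ are therefore projections of $h$ onto mutually orthogonal subspaces, and $\sum_d\operatorname{Var}(h_d)\le\mathbb E[h^2]$. Moreover, $\mathbb E[Z\mid u]$ is the average of $h_d(x)$ over $d\in[D]$ and over the neighbors $x$ of $u$. By Jensen's inequality,
$$\operatorname{Var}(\mathbb E[Z\mid u])\le\frac1D\sum_d\operatorname{Var}(h_d)\le\frac{\epsilon^2k}D\le\epsilon^2.$$

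At every scale we thus have $\mathbb E[Z]\le1$ and $\operatorname{Var}(Z)\le2\epsilon^2$. Hence $\mathbb E[(Z-1)^+]\le2\epsilon$. Inserting this in (4.2) gives $r(S,\lambda)\le2\epsilon+\bar F(1+3\epsilon)\le\bar F+5\epsilon$. $\square$

*Proof of Theorem 3(ii) and (iii).* The law of $(k,y,(P_s)_{s\in\Sigma})$ is a fixed finite distribution. Replace it by a rational one within total variation distance $\epsilon$. For the statement on MNL mixtures, also replace the frugal customers by MNL customers. Each change moves all revenues by at most $\epsilon$.

By (4.1), in a satisfiable instance, $\beta$ times the optimum is then at least $\beta\bar G-3\epsilon=\bar F+9\epsilon$. By Lemma 6, in a $\zeta$-unsatisfiable instance, every assortment earns at most $\bar F+7\epsilon$. Revenues can be evaluated to any fixed accuracy in polynomial time, which proves (ii).

For (iii), simulate the policy with $T$ polynomial in $N$ and so large that its $\beta$-regret is at most $\epsilon T$. In a satisfiable instance, the assortment offered at a uniform time has expected revenue at least $\bar F+8\epsilon$. Its revenue therefore exceeds $\bar F+7.5\epsilon$ with probability at least $\epsilon/2$. In a $\zeta$-unsatisfiable instance this never happens. Repeating the simulation a constant number of times gives $\mathrm{NP}=\mathrm{RP}$. $\square$

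## 5. Proof of Proposition 1

Write $\tau:=1-1/e$ and $g(s):=1/(e^{1/s}-1)$, so that $1/(1-e^{-1/s})=1+g(s)$. For $x\ge1$ we have $xe^x/(e^x-1)\ge3/2$, and hence $e^x-1\ge x^{3/2}(e-1)$. Thus
$$g(s)\le\frac{s^{3/2}}{e-1}\le\frac s{e-1}\quad\text{for }s\in(0,1].\tag{5.1}$$
As before, $\bar F$ and $\bar G$ denote the numerator and denominator in (2.1).

*Upper bound in (i).* Fix $\omega$, $\kappa$, $\mu$ and a level $l$. Put $s_l:=\omega_l\sum_{j\ge l}\kappa_j/\omega_j\le1$. Define $a\in A(\kappa)$ by $a_j:=\omega_l/(s_l\omega_j)$ for $j\ge l$, and $a_j:=0$ for $j<l$. For $j\ge l$ we have $a_j\le1/s_l$ and, by concavity, $\omega_j(1-e^{-a_jy_j})\ge\omega_l(1-e^{-y_j/s_l})$. The resulting sum telescopes:
$$F(a\circ y)\ge\omega_l\big(1-e^{-(y_l+\dots+y_m)/s_l}\big)\ge\frac{\omega_l\min\{1,y_l+\dots+y_m\}}{1+g(s_l)}.$$
Integrate with respect to $\mu$ and sum over $l$. Since $\sum_l\delta_ls_l/\omega_l=\sum_j\kappa_j=1$, inequality (5.1) gives
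$$\bar G\le\bar F\sum_l\frac{\delta_l}{\omega_l}\big(1+g(s_l)\big)\le\bar F\Big(H(W)+\frac1{e-1}\Big).$$

*Lower bound in (i).* Put $\xi:=\omega_1/\omega_2$ and $1/\omega_{m+1}:=0$. The ratio in (2.1) does not depend on the total mass of $\mu$. Let $\mu$ give mass $(1-\xi)/(\tau\omega_1)$ to $(1,0,\dots,0)$. For $l\ge2$, let it give mass $1/\omega_l-1/\omega_{l+1}$ to $(M,1,\dots,1,0,\dots,0)$, where the last $1$ is in position $l$. Then
$$\bar G=H(\omega)+\frac{1-\xi}{e-1}.$$
For $l\ge2$, the vectors with $y_l=1$ have total mass $1/\omega_l$. Levels $2,\dots,m$ therefore contribute at most $e^{-Ma_1}$ in total, and
$$\int F(a\circ y)\,\mu(dy)\le\xi+(1-\xi)\Big(\frac{1-e^{-a_1}}\tau+e^{-Ma_1}\Big).$$
Let $M\to\infty$ and $\kappa_1\to1$. Considering $a_1\le M^{-1/2}$ and $M^{-1/2}<a_1\le1/\kappa_1$ separately shows that $\bar F\le1+o(1)$.

*Part (ii).* The first claim follows from (i). Suppose that $W$ contains $\omega_1<\omega_2$ and that $\alpha\ge\tau$. Take $\nu$ from Lemma 1(b) with $\kappa=(1/2,1/2)$. The choices $y=(1,0)$ and $y=(0,1)$ give $\int(2-e^{-a_1}-e^{-a_2})\,\nu(da)\ge2\tau$. Since $a_1+a_2\le2$, strict concavity forces $a=(1,1)$ almost surely. But for $y=(1/2,1/2)$,
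$$F(y)=\tau\omega_1+(e^{-1/2}-e^{-1})\delta_2<\tau\omega_1+\frac\tau2\delta_2=\tau G(y),$$
which is a contradiction.

*Part (iii).* The upper bound follows from (i). If $\rho\ge1/\tau$, take $\omega_1=1/\rho$ and $\omega_2=\omega_1/\tau$, and let the other levels fill $[\omega_2,1]$ ever more finely. The lower bound in (i) then tends to $\log\rho+1/\tau+\log\tau$, which exceeds $\log\rho+1.12$. If $\rho<1/\tau$, the same bound follows from $1/\alpha\ge1/\tau$.

*Part (iv).* By (i), $1/\alpha\ge1+(1-\xi)/\tau$, which is the claimed value. Menus with one level have $\bar G/\bar F\le1/\tau$, which is smaller. It remains to treat the menu $(\xi,1)$.

Given $\kappa$, put $a_2:=-\log(1-\xi)\le1/3$, $s:=\kappa_1/(1-\kappa_2a_2)\le1$ and $a_1:=1/s$. Both $a$ and $a':=(0,1/\kappa_2)$ lie in $A(\kappa)$. Let $\gamma:=1+g(s)\le1/\tau$ and $u:=\min\{1,y_2\}$. Concavity gives
$$\gamma F(a\circ y)\ge\gamma\xi u+\xi(1-u)\min\{1,y_1\}$$
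and
$$(1+g(\kappa_2))F(a'\circ y)\ge\frac{1-e^{-u/\kappa_2}}{1-e^{-1/\kappa_2}}\ge\frac{1-e^{-u}}\tau\ge u+\frac{u(1-u)}{2(e-1)}.$$
The middle inequality uses the concavity of $x\mapsto1-(1-x)^{1/\kappa_2}$. The last one uses that $(1-e^{-u})/\tau$ has second derivative at most $-1/(e-1)$ on $[0,1]$.

Since $\xi\le1/6$, we have $(1-\gamma\xi)/(2(e-1))\ge\xi$. Adding $1-\gamma\xi$ times the second display to the first therefore gives a right-hand side of at least
$$u+\xi(1-u)\big(u+\min\{1,y_1\}\big)\ge u+\xi\min\{1-u,y_1\}=G(y).$$
Consequently,
$$\bar G/\bar F\le\gamma+(1-\gamma\xi)(1+g(\kappa_2))\le1+(1-\xi)\big(1+g(s)+g(\kappa_2)\big).$$
The function $\sqrt x\,(1-a_2x)$ increases on $[0,1]$, so $1-s=\kappa_2(1-a_2)/(1-\kappa_2a_2)\ge\kappa_2^{3/2}$. By (5.1), $g(s)+g(\kappa_2)\le1/(e-1)$. Hence $\bar G/\bar F\le1+(1-\xi)/\tau$. $\square$
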